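\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Analysis of Metric Learning via Gradient Descent and Bradley--Terry Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual fairness is defined relative to a similarity metric, which usually has to be learned. Olson, Zhang, Deng and Sur learn a low-rank Mahalanobis metric from noisy triplet comparisons of $n$ individuals, using a spectral initialization and $T$ steps of gradient descent. Their main theorem bounds the error by $O(e^{-T}+1/n)$, and its proof uses about thirty lemmas. We give a self-contained proof with three lemmas. For the same algorithm with step size $\eta$, it yields the stronger bound $O(e^{-c\eta T}n^{-1}\log n+n^{-3/2}\sqrt{\log n})$. We assume only that the features are subgaussian and that the algorithm's eigenproblem is nonsingular. The original proof also uses the latter property, and without it the output is undefined.
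\end{abstract}

\section{Introduction}
A decision rule is individually fair if it is Lipschitz with respect to a task-specific metric on individuals \citep{dwork}. This metric is rarely known, but a human expert can often say which of two individuals more closely resembles a third. \citet{olson} model such answers by a Bradley--Terry law \citep{bt} whose scores are squared Mahalanobis distances. They estimate the Mahalanobis matrix $K_\star$ by a spectral method and then run gradient descent on a factor $A$ of $K=AA^\top$. Their Theorem~1 states that the error after $T$ steps is $O(e^{-T}+1/n)$.

Their proof is the only one we know of. It imports entrywise guarantees for Rank Centrality and a generalized Davis--Kahan theorem. It then bounds the Hessian of the nonconvex loss in $A$, through a ten-case expansion of a quartic statistic, sub-Weibull and matrix Bernstein inequalities, and a Paley--Zygmund argument. We show that none of these is needed.

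\paragraph*{Summary of Main Contributions}
We prove their theorem, with a better rate, as Theorem~\ref{thm:main}. We condition on the features at the start. After that, the only probabilistic tool is the scalar Hoeffding inequality.
\begin{enumerate}
\item The initialization uses only $p$ linear functionals of each row of estimated distances. We bound these directly from the stationarity equation of Rank Centrality, and find that the initial error is already $O(\log n/n)$ (Theorem~\ref{thm:init}).
\item We study curvature in the variable $K$, where the loss is a logistic regression. One sum-of-squares computation gives local strong convexity in every direction (Theorem~\ref{thm:hessian}).
\item A standard first-order argument, which we include, then gives convergence of gradient descent (Theorem~\ref{thm:gd}). The Hessian in $A$ never appears.
\end{enumerate}

Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:setup} and~\ref{sec:alg} give the model and the algorithm, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} comments on their scope. The appendices contain complete proofs.

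\section{Related Work}\label{sec:related}
\paragraph*{Individual Fairness}
\citet{ilvento} and \citet{mukherjee} study how to learn a fairness metric from human feedback. The model, algorithm and theorem considered here are due to \citet{olson}. We keep their division of the analysis into initialization, curvature and descent, but use none of their lemmas.

\paragraph*{Metric Learning}
\citet{jain} analyze empirical risk minimization over $K$ for triplet data, and the notation $M_t$ is theirs. Their recovery bound rests on a restricted isometry property of the triplet operator. Inequality~\eqref{eq:squares} below is an elementary substitute that suffices in fixed dimension. The centering identity behind the initialization is that of classical scaling \citep{torgerson}.

\paragraph*{Spectral Ranking}
Rank Centrality is due to \citet{negahban}. \citet{chen} prove entrywise error bounds for it by a leave-one-out argument, and \citet{yang} treat general comparison graphs. The work closest to our Lemma~\ref{lem:rank} is \citet{gao}, who derive first-order expansions on sparse graphs by a leave-two-out argument. As they do, we work with relative errors and a Laplacian whose expectation is symmetric. Our graph is dense, so inverting that expectation once is enough.

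\paragraph*{Nonconvex Optimization}
Local linear convergence of factored gradient descent is well understood \citep{zheng,cw,bks,wang}. Theorem~\ref{thm:gd} follows the argument of these papers. Lemma~\ref{lem:factor} is an inequality of \citet{tu} with a weaker constant. We claim no novelty for either, and prove both so that the full length of the argument is visible.

\section{Problem Set-Up}\label{sec:setup}
The features $x_1,\dots,x_n\in\R^p$ are i.i.d.\ with law $\mathcal D$. The unknown matrix $K_\star\succeq0$ has rank $r$. As in the theorem of \citet{olson}, $p$ is fixed. Write $\langle B,B'\rangle=\Tr(B^\top B')$, and for $t=(i,j,k)$ put
\[
D_{ij}=(x_i-x_j)^\top K_\star(x_i-x_j),\qquad
M_t=(x_i-x_j)(x_i-x_j)^\top-(x_i-x_k)(x_i-x_k)^\top .
\]
Each ordered triplet of distinct indices enters the sample $S$ independently with a fixed probability $s>0$. Given the features and $S$, the responses $y_t\in\{-1,1\}$, $t\in S$, are independent with
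\begin{equation}\label{eq:model}
\Pr[y_t=1]=\frac{e^{D_{ij}}}{e^{D_{ij}}+e^{D_{ik}}}=\frac1{1+e^{-\langle M_t,K_\star\rangle}} .
\end{equation}
The response $y_t=1$ declares $j$ to be farther from $i$ than $k$ is, and $y_t=-1$ declares the reverse.

The norm $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $p,s,K_\star,\mathcal D$ and the fraction $q$ below. They do not depend on $n$ or $T$, nor on the step size unless we say so. ``With high probability'' means with probability $1-O(n^{-10})$, so we may always take $n$ large.

\section{Algorithm}\label{sec:alg}
We restate the algorithm of \citet{olson}.

\subsection{Initialization Step}
Fix $q\in(0,1)$. Their choice is $q=0.9$.
\begin{enumerate}
\item Let $\I$ index the $m=\lceil qn\rceil$ features of smallest norm, with ties broken at random, and let $\bar x$ be their mean. Let $Z$ have rows $z_i=x_i-\bar x$ for $i\in\I$, and put $\Gamma=Z^\top Z/m$.
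\item For each $i\in\I$, run Rank Centrality on $\I\setminus\{i\}$, as follows. Let $a_{jk}$ be the fraction of the sampled queries among $(i,j,k)$ and $(i,k,j)$ that declare $k$ farther, and let $a_{jk}=0$ if neither is sampled. Let $\pi$ be a stationary distribution of the chain that moves from $j$ to $k\ne j$ with probability $a_{jk}/m$ and otherwise stays put. Set $P_{ij}=\log\pi_j$ for $j\neq i$, and $P_{ii}=0$.
\item Put $\Theta=-Z^\top(P+P^\top)Z/(4m^2)$. Solve
\[
\Theta U=\Gamma U\Lambda,\qquad U^\top\Gamma U=I_r,
\]
where the diagonal matrix $\Lambda$ holds the $r$ largest generalized eigenvalues. Output $A_0=U\Lambda^{1/2}$.
\end{enumerate}
Their pseudocode also centers the rows and columns of $P$, which has no effect because $Z^\top\one=0$. The symmetrization and normalization in step~3 are implicit in their analysis, and we have written them out.

\subsection{Gradient Descent Step}
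Let $\ell(u)=\log(1+e^{-u})$. For symmetric $K$ and for $A\in\R^{p\times r}$, define
\[
F(K)=\frac1{|S|}\sum_{t\in S}\ell\big(y_t\langle M_t,K\rangle\big),\qquad L(A)=F(AA^\top).
\]
The sum includes the triplets that involve individuals outside $\I$. The algorithm iterates $A_{T+1}=A_T-\eta\nabla L(A_T)$ and returns $K_T=A_TA_T^\top$.

\section{Theoretical Results}\label{sec:results}
Our hypothesis is Assumption~\ref{ass} in Appendix~\ref{sec:assumptions}: $\mathcal D$ is subgaussian, and $\Gamma$ is invertible with probability tending to one. The first part is one of the five conditions assumed by \citet{olson}. The second says that their algorithm has a defined output. They do not list it as a hypothesis, but assert it with probability one in the proof of their Lemma~30. Appendix~\ref{sec:wellposed} shows that their theorem cannot do without it.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} there are constants $c,C,\eta_0>0$ such that, with high probability, for all $0<\eta\le\eta_0$ and all $T\ge0$,
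\begin{equation}\label{eq:main}
\|K_T-K_\star\|_\F\le C\left(e^{-c\eta T}\,\frac{\log n}{n}+\frac{\sqrt{\log n}}{n^{3/2}}\right).
\end{equation}
In particular, for each fixed $\eta\le\eta_0$, with a constant depending on $\eta$,
\begin{equation}\label{eq:original}
\|K_T-K_\star\|\lesssim e^{-T}+1/n .
\end{equation}
\end{thm}

Bound~\eqref{eq:original} is Theorem~1 of \citet{olson}. We deduce Theorem~\ref{thm:main} in Appendix~\ref{pf:main} from three intermediate results. Call the features \emph{regular} if
\begin{equation}\label{eq:regular}
\sum_{i=1}^n\|x_i\|^4\le Cn,\qquad \max_{i\in\I}\|z_i\|\le C,\qquad \Gamma\succeq cI_p .
\end{equation}
Lemma~\ref{lem:features} shows that this holds with high probability. In the next two theorems the features are fixed, and only $S$ and the responses are random.

\begin{thm}\label{thm:init}
For regular features, with high probability $A_0$ is defined and
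\[
\|K_0-K_\star\|_\F\lesssim \frac{\log n}{n}.
\]
\end{thm}

The proof is in Appendix~\ref{pf:init}. The rate matters for~\eqref{eq:original}. A small step contracts the error by a factor close to $1$, so an initial error of roughly $n^{-1/2}$, as in the original analysis, gives only $e^{-c\eta T}$ in place of $e^{-T}$. An initial error of $\log n/n$ gives the bound exactly as stated.

Next we describe the loss as a function of $K$.

\begin{thm}\label{thm:hessian}
For regular features, there are constants $\mu,\beta>0$ such that the following hold with high probability. For all symmetric $B$ and $K$ with $\|K-K_\star\|_\F\le1$,
\begin{equation}\label{eq:hessian}
\mu\|B\|_\F^2\le\nabla^2F(K)[B,B]\le\beta\|B\|_\F^2 .
\end{equation}
Moreover, $\|\nabla F(K_\star)\|_\F\lesssim n^{-3/2}\sqrt{\log n}$.
\end{thm}

Every triplet contributes a nonnegative term to this Hessian. For the lower bound we may therefore keep only the triplets inside $\I$, whose terms are bounded (Appendix~\ref{pf:hessian}). The last result is deterministic, and is proved in Appendix~\ref{pf:gd}.

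\begin{thm}\label{thm:gd}
Suppose that~\eqref{eq:hessian} holds, and put $\varepsilon=\|\nabla F(K_\star)\|_\F$. There are $c,C>0$, depending only on $\mu,\beta,K_\star$, such that if $\eta$, $\varepsilon$ and $\|K_0-K_\star\|_\F$ are all at most $c$, then for every $T\geq 0$,
\[
\|K_T-K_\star\|_\F\le C\big(e^{-c\eta T}\|K_0-K_\star\|_\F+\varepsilon\big).
\]
\end{thm}

\section{Discussion}\label{sec:discussion}
The proof shows what each stage of the algorithm contributes. The spectral stage alone comes within a logarithmic factor of the rate $1/n$. Gradient descent then reduces the error to $|S|^{-1/2}\asymp n^{-3/2}$, again up to a logarithmic factor. The features enter only through~\eqref{eq:regular}, so the result also covers deterministic or dependent features with those properties. We have not tracked the dependence on $p$. In particular, we do not address the footnote of \citet{olson} on extending their intermediate gradient descent results to growing dimension.

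\appendix
\section{Organization of the Appendices}
Appendix~\ref{sec:proofs} proves the theorems, and Appendix~\ref{sec:lemmas} proves the three lemmas they use. Appendix~\ref{sec:wellposed} discusses the assumption and is not part of the proof.

Besides Markov's inequality, the central limit theorem and Weyl's eigenvalue inequality, we use two textbook facts \citep[Sections 2.2, 4.2 and 4.4]{vershynin}.

\emph{Hoeffding's inequality.} If the $\xi_t$ are independent and centered, and $|\xi_t|\le h_t$, then
\[
\Pr\Big[\big|\textstyle\sum_t\xi_t\big|>\theta\big(\sum_th_t^2\big)^{1/2}\Big]\le2e^{-\theta^2/2}.
\]
Unless stated otherwise we take $\theta=5\sqrt{\log n}$. Then $O(n^2)$ such bounds hold simultaneously with high probability.

\emph{Nets.} There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\R^d$ such that $\|B\|\le2\max_{f,g\in\mathcal N}f^\top Bg$ for every $d\times d$ matrix $B$.

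\section{Proofs of Main Theorems}\label{sec:proofs}
\subsection{Distributional Assumptions}\label{sec:assumptions}
\begin{assumption}\label{ass}
\textup{(a)} $\mathcal D$ is subgaussian. \textup{(b)} $\Pr[\Gamma\text{ is invertible}]\to1$ as $n\to\infty$.
\end{assumption}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
By Lemma~\ref{lem:features}, we may condition on regular features. With high probability, Theorems~\ref{thm:init} and~\ref{thm:hessian} then supply the hypotheses of Theorem~\ref{thm:gd} for all small $\eta$, and~\eqref{eq:main} follows.

The second term of~\eqref{eq:main} is $O(1/n)$. For the first term there are two cases. If $T\le\frac12\log n$, then $(\log n)/n\le n^{-1/2}\le e^{-T}$. If $T>\frac12\log n$, then $e^{-c\eta T}\log n\le2Te^{-c\eta T}\le1/(c\eta)$. This proves~\eqref{eq:original}.\qed

\subsection{Proof of Theorem~\ref{thm:init}}\label{pf:init}
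Let $D=(D_{ij})_{i,j\in\I}$. Since $D_{ij}=z_i^\top K_\star z_i+z_j^\top K_\star z_j-2z_i^\top K_\star z_j$ and $\sum_iz_i=0$, we have $Z^\top DZ=-2m^2\,\Gamma K_\star\Gamma$. By Lemma~\ref{lem:rank}, with high probability
\[
\|Z^\top(P-D)Z\|\le\sum_{i\in\I}\|z_i\|\,\Big\|\sum_{j\in\I}(P_{ij}-D_{ij})z_j\Big\|\lesssim n\log n .
\]
Hence $\|\Theta-\Gamma K_\star\Gamma\|\lesssim(\log n)/n$. Put $N=\Gamma^{-1/2}\Theta\Gamma^{-1/2}$ and $N_\star=\Gamma^{1/2}K_\star\Gamma^{1/2}$. As $\Gamma\succeq cI_p$, we get $\delta:=\|N-N_\star\|\lesssim(\log n)/n$.

The matrix $N_\star$ has rank $r$, and its nonzero eigenvalues are at least a positive constant. By Weyl's inequality, the top $r$ eigenvalues of $N$ are positive and the others lie in $[-\delta,\delta]$. By step~3 of the initialization, the columns of $V=\Gamma^{1/2}U$ are orthonormal eigenvectors of $N$ for its top $r$ eigenvalues. So $A_0$ is defined, and
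\[
\|\Gamma^{1/2}(K_0-K_\star)\Gamma^{1/2}\|=\|V\Lambda V^\top-N_\star\|\le\|V\Lambda V^\top-N\|+\delta\le2\delta .
\]
The theorem follows because $\Gamma\succeq cI_p$ and $p$ is fixed.\qed

\subsection{Proof of Theorem~\ref{thm:hessian}}\label{pf:hessian}
By Hoeffding's inequality, $|S|\asymp n^3$ with high probability. By~\eqref{eq:regular},
\begin{equation}\label{eq:Msum}
\sum_{t\in S}\|M_t\|_\F^2\lesssim n^2\sum_{i=1}^n\|x_i\|^4\lesssim n^3 .
\end{equation}
The function $\ell''$ is even and continuous, with $0<\ell''\le1/4$. Thus
\[
\nabla^2F(K)[B,B]=\frac1{|S|}\sum_{t\in S}\ell''\big(\langle M_t,K\rangle\big)\langle M_t,B\rangle^2,
\]
and~\eqref{eq:Msum} gives the upper bound in~\eqref{eq:hessian}.

For the lower bound, consider all $t=(i,j,k)\in\I^3$, allowing repeated indices. For symmetric $B$,
\[
\langle M_t,B\rangle=\big(z_j^\top Bz_j-z_k^\top Bz_k\big)-2z_i^\top B(z_j-z_k).
\]
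Square this and sum over $i$. The cross term vanishes because $\sum_iz_i=0$. Since $\sum_iz_iz_i^\top=m\Gamma$ and $\sum_{j,k}(z_j-z_k)(z_j-z_k)^\top=2m^2\Gamma$, we obtain
\begin{equation}\label{eq:squares}
\sum_{t\in\I^3}\langle M_t,B\rangle^2\ge4\sum_{i,j,k}\big(z_i^\top B(z_j-z_k)\big)^2
=8m^3\|\Gamma^{1/2}B\Gamma^{1/2}\|_\F^2\gtrsim n^3\|B\|_\F^2 .
\end{equation}
On $\I^3$ the matrices $M_t$ are bounded, and only $O(n^2)$ triplets have a repeated index. Apply Hoeffding's inequality, over the choice of $S$, to each of the at most $p^4$ coefficients of the quadratic form $B\mapsto\sum_{t\in S\cap\I^3}\langle M_t,B\rangle^2$. With high probability, for all symmetric $B$ at once,
\[
\sum_{t\in S\cap\I^3}\langle M_t,B\rangle^2\ge s\sum_{t\in\I^3}\langle M_t,B\rangle^2-C\big(n^2+\sqrt{n^3\log n}\big)\|B\|_\F^2\gtrsim n^3\|B\|_\F^2 .
\]
For $t\in\I^3$ and $\|K-K_\star\|_\F\le1$, the number $\langle M_t,K\rangle$ is bounded, so $\ell''(\langle M_t,K\rangle)\ge c$. Dropping the other triplets from the Hessian gives the lower bound in~\eqref{eq:hessian}.

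Finally, condition on $S$. By~\eqref{eq:model},
\[
\nabla F(K_\star)=\frac1{|S|}\sum_{t\in S}\big(\Pr[y_t=1]-\mathbb I\{y_t=1\}\big)M_t .
\]
The scalar coefficients are independent, centered and bounded by $1$. Hoeffding's inequality and~\eqref{eq:Msum} bound each of the $p^2$ entries by $Cn^{-3}\sqrt{n^3\log n}$.\qed

\subsection{Proof of Theorem~\ref{thm:gd}}\label{pf:gd}
Let $\sigma$ be the smallest nonzero eigenvalue of $K_\star$, and let
\[
\dist(A)=\min\{\|A-A_\star\|_\F: A_\star\in\R^{p\times r},\ A_\star A_\star^\top=K_\star\}.
\]
Given $A$, take a minimizer $A_\star$ and write
\[
R=A-A_\star,\qquad \delta=\|R\|_\F,\qquad \Delta=AA^\top-K_\star,\qquad G=\nabla F(AA^\top).
\]
Then $\nabla L(A)=2GA$ and $AR^\top+RA^\top=\Delta+RR^\top$.

Suppose that $\delta$ and $\varepsilon$ are below a sufficiently small constant. Then $\|A\|\lesssim1$ and $\|\Delta\|_\F\le C\delta\le1$. Integrating~\eqref{eq:hessian} along the segment from $K_\star$ to $AA^\top$ gives
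\[
\|G\|_\F\le\beta\|\Delta\|_\F+\varepsilon,\qquad
\langle G,\Delta\rangle\ge\mu\|\Delta\|_\F^2-\varepsilon\|\Delta\|_\F\ge\frac\mu2\|\Delta\|_\F^2-\frac{\varepsilon^2}{2\mu}.
\]
In particular $\|G\|_\F\le\mu\sigma/8$, by the smallness of $\delta$ and $\varepsilon$. Lemma~\ref{lem:factor} gives $\|\Delta\|_\F^2\ge\sigma\delta^2/2$, so
\[
\langle\nabla L(A),R\rangle=\langle G,\Delta\rangle+\langle G,RR^\top\rangle\ge\frac{\mu\sigma}8\delta^2-\frac{\varepsilon^2}{2\mu}.
\]
Hence there are constants $0<c_1\le1\le C_1$ with
\[
\langle\nabla L(A),R\rangle\ge c_1\delta^2-C_1\varepsilon^2,\qquad \|\nabla L(A)\|_\F^2\le C_1(\delta^2+\varepsilon^2).
\]
For $\eta\le c_1/C_1$, expanding the square yields
\[
\dist\big(A-\eta\nabla L(A)\big)^2\le\|R-\eta\nabla L(A)\|_\F^2\le(1-c_1\eta)\delta^2+3C_1\eta\varepsilon^2 .
\]
By Lemma~\ref{lem:factor}, $\dist(A_0)\lesssim\|K_0-K_\star\|_\F$. Induction now gives
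\[
\dist(A_T)^2\le(1-c_1\eta)^T\dist(A_0)^2+\frac{3C_1}{c_1}\varepsilon^2 .
\]
Indeed, if the constant $c$ in the statement is small enough, this bound keeps $\dist(A_T)$ below the threshold required for the next step. The theorem follows from $\|K_T-K_\star\|_\F\le C\dist(A_T)$.\qed

\section{Key Lemmas}\label{sec:lemmas}
\begin{lem}\label{lem:features}
Under Assumption~\ref{ass}, the features satisfy~\eqref{eq:regular} with high probability.
\end{lem}
\begin{proof}
A sum of $n$ centered i.i.d.\ variables with all moments finite has twentieth moment $O(n^{10})$, since a product in which some index occurs only once has mean zero. By Markov's inequality, each empirical mean below is therefore within any fixed tolerance of its expectation with high probability. This gives the first bound in~\eqref{eq:regular}. The second follows from the first, because each retained feature is no longer than any of the $n-m\gtrsim n$ discarded ones.

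For the third, let $\tau_i$ be the quantile of $\|x_i\|$ under its law, spread uniformly across any atom by an independent uniform tie-breaker. The pairs $(x_i,\tau_i)$ are i.i.d., $\tau_i$ is uniform on $[0,1]$, and $\I$ indexes the $m$ smallest $\tau_i$. Put $\tilde x_i=(1,x_i)\in\R^{p+1}$ and
\[
\Sigma(u)=\EE\big[\tilde x_1\tilde x_1^\top\,\mathbb I\{\tau_1\le u\}\big].
\]
If $\Sigma(q)$ were singular, all $x_i$ with $\tau_i\le q$ would almost surely lie in one affine hyperplane. By the central limit theorem, there are at least $m$ such indices with probability tending to $1/2$. In that case $\Gamma$ is singular, contrary to Assumption~\ref{ass}(b).

So $\Sigma(q)\succ0$, and by continuity $\Sigma(u)\succ0$ for some $u<q$. With high probability at most $m$ indices have $\tau_i\le u$, so that all of them lie in $\I$, and also $\sum_{\tau_i\le u}\tilde x_i\tilde x_i^\top\succeq cnI_{p+1}$. Evaluating this form at $(-v^\top\bar x,v)$ gives $m\,v^\top\Gamma v\ge cn\|v\|^2$ for all $v\in\R^p$.
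\end{proof}

\begin{lem}\label{lem:rank}
For regular features, with high probability all entries of $P$ are finite and
\[
\Big\|\sum_{j\in\I}(P_{ij}-D_{ij})z_j\Big\|\lesssim\log n\qquad\text{for every }i\in\I .
\]
\end{lem}
\begin{proof}
Fix $i$, and let $j,k$ range over $\I\setminus\{i\}$. We use $O(n)$ Hoeffding bounds and one event with exponentially small failure probability, so a union bound over $i$ is allowed.

\emph{The stationarity equation.} Put $w_j=e^{D_{ij}}\in[1,C]$ and $b_{jk}=w_ja_{jk}$. The pairs $(b_{jk},b_{kj})$, $j<k$, are independent and bounded. With $s'=1-(1-s)^2$, their means are symmetric:
\[
\EE b_{jk}=s'\frac{w_jw_k}{w_j+w_k}=\EE b_{kj}\ge\frac{s'}2 .
\]
Define a matrix $Q$ by $(Qu)_j=\sum_{k\neq j}(b_{jk}u_j-b_{kj}u_k)$, and put $\bar Q=\EE Q$ and $E=Q-\bar Q$. Then $\bar Q$ is symmetric, $\bar Q\one=0$, and
\[
u^\top\bar Qu\ge\frac{s'}2\sum_{j<k}(u_j-u_k)^2=\frac{s'}2(m-1)\|u\|^2\qquad\text{for }u\perp\one .
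\]
So its pseudoinverse satisfies $\|\bar Q^+\|\lesssim1/n$.

Let $\alpha\asymp1/n$ be the average of the numbers $\pi_j/w_j$, and write $\pi_j=\alpha w_j(1+v_j)$, so that $v\perp\one$. Stationarity of $\pi$ says that $Q(\one+v)=0$. Hence
\begin{equation}\label{eq:fixed}
v=-\bar Q^+E\one-\bar Q^+Ev .
\end{equation}

\emph{The noise.} We claim that, with high probability,
\begin{equation}\label{eq:noise}
\|E\|\lesssim\sqrt{n\log n},\qquad |h^\top E\one|\lesssim\sqrt{n\log n}\,\|h\|,
\end{equation}
where $h$ ranges over any $O(n)$ prescribed deterministic vectors. The second bound is Hoeffding's inequality for $h^\top E\one=\sum_{j<k}(h_j-h_k)(b_{jk}-b_{kj})$, since $\sum_{j<k}(h_j-h_k)^2\le n\|h\|^2$.

For the first, Hoeffding's inequality bounds each diagonal entry of $E$ by $C\sqrt{n\log n}$. Let $E'$ be the off-diagonal part. For unit vectors $f,g$, the number $f^\top E'g$ is a sum over $j<k$ of independent centered terms bounded by $C(|f_jg_k|+|f_kg_j|)$. Taking $\theta=4\sqrt n$, it is $O(\sqrt n)$ except with probability $2e^{-8n}$. A union bound over at most $81^n$ pairs of net points gives $\|E'\|\lesssim\sqrt n$.

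\emph{Conclusion.} By~\eqref{eq:fixed} and~\eqref{eq:noise}, $\|v\|\le C\sqrt{(\log n)/n}\,(\sqrt n+\|v\|)$, so $\|v\|\lesssim\sqrt{\log n}$. Now let $f$ be a coordinate vector, or a column of $Z$ with entry $i$ deleted. The vector $h=\bar Q^+f$ is deterministic and $\|h\|\lesssim\|f\|/n$. Using~\eqref{eq:fixed} and~\eqref{eq:noise} again,
\[
|f^\top v|\le|h^\top E\one|+\|h\|\,\|E\|\,\|v\|\lesssim\frac{\log n}{\sqrt n}\,\|f\| .
\]
The coordinate vectors give $|v_j|\le1/2$, so $\pi_j>0$ and $|\log(1+v_j)-v_j|\le v_j^2$. The columns of $Z$ have norm $O(\sqrt n)$, and give $\|\sum_{j\ne i}v_jz_j\|\lesssim\log n$.

For $j\ne i$ we have $P_{ij}-D_{ij}=\log\alpha+\log(1+v_j)$, while $P_{ii}=D_{ii}=0$. Since $\sum_{j\ne i}z_j=-z_i$,
\[
\Big\|\sum_{j\in\I}(P_{ij}-D_{ij})z_j\Big\|\le|\log\alpha|\,\|z_i\|+\Big\|\sum_{j\ne i}v_jz_j\Big\|+C\|v\|^2\lesssim\log n .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:factor}
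With $\sigma$ and $\dist$ as in Appendix~\ref{pf:gd}, every $A\in\R^{p\times r}$ satisfies
\[
\|AA^\top-K_\star\|_\F^2\ge\tfrac\sigma2\dist(A)^2 .
\]
\end{lem}
\begin{proof}
By the polar decomposition, we can multiply any factor of $K_\star$ on the right by an orthogonal matrix to get a factor $A_\star$ with $A^\top A_\star$ symmetric and positive semidefinite. Put $R=A-A_\star$ and $W=A+A_\star$. Then $W^\top R=A^\top A-A_\star^\top A_\star$ is symmetric, and $W^\top W\succeq A_\star^\top A_\star\succeq\sigma I_r$. Since $2(AA^\top-K_\star)=RW^\top+WR^\top$,
\[
4\|AA^\top-K_\star\|_\F^2=2\|RW^\top\|_\F^2+2\Tr\big((W^\top R)^2\big)\ge2\sigma\|R\|_\F^2\ge2\sigma\dist(A)^2 .\qedhere
\]
\end{proof}

\section{More on the Assumption}\label{sec:wellposed}
\paragraph*{Part (b) is necessary}
If $\Gamma v=0$ with $v\ne0$, then $Zv=0$ and so $\Theta v=0$. Every number is then a generalized eigenvalue, and any multiple of $v$ can be added to any column of $U$. The algorithm thus has no defined output. Any high-probability guarantee for it presupposes Assumption~\ref{ass}(b).

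This can fail under the five conditions listed by \citet{olson}. Let $x=0$ with probability $0.95$, and let $x$ be standard Gaussian otherwise. Their first four conditions follow from subgaussianity in fixed dimension. The fifth asks that
\begin{equation}\label{eq:anti}
\EE|\langle M_t,B\rangle|\gtrsim\|B\|_\F\qquad\text{for symmetric $B$ of rank $r$.}
\end{equation}
It holds because the left side is at least $0.05^3$ times its value for Gaussian features, and that value is a norm on symmetric matrices. Yet for $q=0.9$, every retained feature is zero with probability tending to one.

\paragraph*{When part (b) holds}
The proof of Lemma~\ref{lem:features} shows that, given (a), part (b) is equivalent to $\Sigma(q)\succ0$. It therefore holds whenever every affine hyperplane has probability less than $q$, and in particular whenever $\mathcal D$ has a density.

Moreover,~\eqref{eq:anti} extends by continuity to $B=vv^\top$, so it forces $v^\top x$ to be nonconstant for every $v\ne0$. Then $\Sigma(1)\succ0$, and hence $\Sigma(q)\succ0$ for all $q$ close to $1$. Thus every distribution allowed by \citet{olson} is covered. Theorem~\ref{thm:main} holds with their $q=0.9$ whenever their algorithm is defined with probability tending to one, and otherwise it holds with a larger constant $q<1$.

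\end{document}
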